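\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}{\mathrm{gen}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{HomeAdam Revisited: A Short Stability Proof\\ and the Limits of the $O(1/N)$ Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
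HomeAdam and HomeAdamW are optimizers that switch between square-root-free Adam and momentum SGD at a threshold $\tau\ge1$. The main theorem of Huang, Zhang and Chen (2026) gives them generalization error $O(1/N)$ on $N$ samples, either for a bounded number $T$ of iterations, or for arbitrary $T$ with stepsize $1/(\sqrt d\,T)$ in dimension $d$. We show that this theorem cannot be proved at full strength, because its second part, a bound uniform in $T$, is false. We give a half-page proof, based on one scalar recursion, of the first part in full and of the second part when $G^2<d\tau$, where $G$ is the Lipschitz constant of the loss. This restriction is essentially necessary. Whenever $d\ge3$ and $G^2>d\tau$, one fixed smooth loss has generalization error of order $\sqrt{\min(T,N)}/N$, and we prove that this is the worst possible order. Finally, if the threshold is drawn at random at each step, the same short proof gives $O(1/N)$ for all $T$, $G$ and $d$.
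\end{abstract}

\section{Introduction}

Adam \cite{KB} and AdamW \cite{LH} rescale each coordinate of a stochastic gradient by a running estimate of its size. A basic question is whether this rescaling harms generalization. Algorithmic stability \cite{BE,SSSS} offers one way to answer it. Hardt, Recht and Singer \cite{HRS} bounded the generalization error of SGD by running it on two neighboring datasets with the same random indices and tracking the distance between the iterates.

Several works carry this argument over to adaptive methods. Nguyen et al.\ \cite{NPRP} treat Adam without first-order momentum through a two-dimensional linear recursion. Lei \cite{Lei} bounds the stability of any method that depends only on the examples it samples, in terms of the probability of sampling the replaced example. Recently, Huang, Zhang and Chen \cite{HZC} introduced HomeAdam(W), which takes a step of momentum SGD (SGDM) whenever a coordinate of the second-order momentum is below a threshold. Their main result \cite[Theorem 4.7]{HZC} states a generalization error of $O(1/N)$. Its proof, the only one we know of, is an induction on three coupled sequences.

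The HomeAdam(W) update is discontinuous, and discontinuities can destroy stability. Bassily et al.\ \cite{BFGT} showed this for gradient methods on nonsmooth losses. Closer to our lower bound, Shin and Park \cite{SP} showed that deterministic rounding worsens the dependence of full-batch gradient descent on the sample size from $1/N$ to $1/\sqrt N$. The proof in \cite{HZC} does not meet this issue, because it only considers steps at which both runs take the same branch. It turns out that the omitted case changes the answer.

\begin{table}[t]
\centering
\caption{Worst-case generalization error of HomeAdam(W). The stepsize is $1/\sqrt d$ in the row $T=O(1)$ and $1/(\sqrt d\,T)$ in the other rows.}
\label{tab:1}
\medskip
\begin{tabular}{llll}
\toprule
Threshold & Regime & Generalization error & Reference\\
\midrule
fixed & all $T$ & $O(1/N)$, claimed & \cite{HZC}\\
\midrule
fixed & $T=O(1)$ & $O(1/N)$ & Theorem~\ref{th:main}\\
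fixed & all $T$, $G^2<d\tau$ & $O(1/N)$ & Theorem~\ref{th:main}\\
random & all $T$ & $O(1/N)$ & Corollary~\ref{co:random}\\
fixed & large $T,N$, $G^2>d\tau$, $d\ge3$ & $\Theta\big(\sqrt{\min(T,N)}/N\big)$ & Theorems~\ref{th:lower}, \ref{th:upper}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:1} summarizes the contributions of this paper.
\begin{itemize}
\item[(1)] We give a short proof of the $O(1/N)$ bound for bounded $T$, and for all $T$ whenever the two runs take the same branches. The latter is automatic if $G^2<d\tau$. This covers everything that the argument of \cite{HZC} establishes for that theorem, with constants free of the momentum parameters and the dimension.
\item[(2)] With a random threshold, two more lines give $O(1/N)$ in both stepsize regimes with no further condition.
\item[(3)] We do not prove the rest of \cite[Theorem 4.7]{HZC}. We disprove it, for every fixed choice of hyperparameters, every $d\ge3$ and every $G^2>d\tau$.
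\item[(4)] We prove an upper bound that matches the counterexample and so replaces the false part.
\end{itemize}

\subsection*{Notations}
We write $[N]=\{1,\dots,N\}$ and $n=\min(T,N)$. The Euclidean and operator norms are $\|\cdot\|$, the maximum norm is $\|\cdot\|_\infty$, and $\|X\|_{L^2}=(\E X^2)^{1/2}$. Products, squares and quotients of vectors are taken coordinatewise. The indicator of an event $E$ is $\one_E$.

\section{Preliminaries}

\subsection{Problem Setup}
Let $f(\theta;z)\ge0$ be a loss with parameter $\theta\in\R^d$, and let $S=(z_1,\dots,z_N)$ be an i.i.d.\ sample from a distribution $\mathcal D$. The population risk, assumed finite, and the empirical risk are
\[
F(\theta)=\E_{z\sim\mathcal D}f(\theta;z),\qquad F_S(\theta)=\frac1N\sum_{i=1}^Nf(\theta;z_i).
\]

\subsection{Generalization Gap}
For a randomized algorithm $\mathcal A$ we put
\[
\gen=\E_{\mathcal A,S}\big[F(\mathcal A(S))-F_S(\mathcal A(S))\big],
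\]
and call $|\gen|$ its generalization error.

\subsection{Algorithmic Stability}
Two datasets are \emph{neighbors} if they differ in at most one position.

\begin{definition}
An algorithm $\mathcal A$ is $\epsilon$-uniformly stable if $\E_{\mathcal A}[f(\mathcal A(S);z)-f(\mathcal A(S');z)]\le\epsilon$ for all neighbors $S,S'$ and all $z$.
\end{definition}

\begin{lemma}[\cite{BE,SSSS,HRS}]\label{le:stab}
An $\epsilon$-uniformly stable algorithm has $|\gen|\le\epsilon$.
\end{lemma}

Indeed, if $S^{(i)}$ is $S$ with $z_i$ replaced by an independent copy, then $\gen$ is the average over $i$ of $\E[f(\mathcal A(S^{(i)});z_i)-f(\mathcal A(S);z_i)]$.

\section{The HomeAdam(W) Algorithms}

We recall Algorithm 2 of \cite{HZC}, in the parameter range of their theorem:
\[
\eta>0,\qquad \beta_1,\beta_2\in(0,1),\qquad \varepsilon\ge0,\qquad \tau\ge1,\qquad 0\le\lambda<1/\eta .
\]
HomeAdam is the case $\lambda=0$, and HomeAdamW is the case $\lambda>0$. Put $\omega=1-\eta\lambda\in(0,1]$. As in the stability analysis of \cite{HZC}, the algorithm reads $S$ through independent uniform indices $j_1,\dots,j_T\in[N]$. Starting from a fixed $\theta_0$ and $m_0=v_0=0$, it computes
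\begin{gather}
g_t=\nabla f(\theta_{t-1};z_{j_t}),\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\nonumber\\
\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat v_t=\frac{v_t}{1-\beta_2^t},\qquad \theta_t=\omega\theta_{t-1}-\eta R_t\hat m_t,\label{eq:alg}
\end{gather}
and outputs $\theta_T$. Here
\[
R_t=\begin{cases}1/(\hat v_t+\varepsilon)&\text{if }\min_j(\hat v_t)_j\ge\tau\quad\text{(adaptive branch)},\\ (1,\dots,1)&\text{otherwise}\quad\text{(SGDM branch)}.\end{cases}
\]
Since $\tau\ge1$, we have $R_t\in(0,1]^d$ in both branches.

The bias correction of Adam \cite{KB} is designed so that
\begin{equation}\label{eq:avg}
\hat m_t=\sum_{s=1}^t\alpha_{t,s}(\beta_1)\,g_s,\qquad \hat v_t=\sum_{s=1}^t\alpha_{t,s}(\beta_2)\,g_s^2,\qquad \alpha_{t,s}(\beta)=\frac{(1-\beta)\beta^{t-s}}{1-\beta^t},
\end{equation}
with positive weights that sum to one. Our upper bounds use nothing else about the momenta.

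\section{Generalization Analysis}

This section states the results, and the appendices prove them. The assumptions are those of \cite{HZC}.

\begin{assumption}\label{as:L}
For every $z$, the gradient $\nabla f(\cdot;z)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:G}
For every $z$, the loss $f(\cdot;z)$ is $G$-Lipschitz, so that $\|\nabla f(\theta;z)\|\le G$.
\end{assumption}
\begin{assumption}\label{as:V}
For $z\sim\mathcal D$, $\E\nabla f(\theta;z)=\nabla F(\theta)$ and $\E\|\nabla f(\theta;z)-\nabla F(\theta)\|^2\le\sigma^2$.
\end{assumption}

The first two assumptions imply the third with $\sigma=G$, so we will not need it. Assumption~\ref{as:G}, \eqref{eq:alg} and \eqref{eq:avg} give
\begin{equation}\label{eq:basic}
\|\hat m_t\|\le G,\qquad \sum_{j=1}^d(\hat v_t)_j\le G^2,\qquad \|\theta_t-\omega^t\theta_0\|\le\eta tG .
\end{equation}
The statement under study is the following.

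\begin{claim}[{\cite[Theorem 4.7]{HZC}}]\label{cl:source}
Under Assumptions~\ref{as:L}--\ref{as:V} with $G,L,\sigma=O(1)$, HomeAdam(W) has $|\gen|=O(1/N)$ in each of two regimes:
\begin{itemize}
\item[(a)] $T=O(1)$ and $\eta=1/\sqrt d$;
\item[(b)] $T$ is arbitrary and $\eta=1/(\sqrt d\,T)$.
\end{itemize}
\end{claim}

The constant in (b) is meant to be independent of $T$. In \cite[Appendix B]{HZC}, the smaller stepsize is introduced precisely to turn $O(T/N)$ into $O(1/N)$.

\subsection{Generalization Errors of Order $1/N$}

Run the algorithm on neighbors $S,S'$ with the same indices $j_t$. Let $q_t$ be the probability that the two runs take different branches at step $t$, and let $q$ be the supremum of $\frac1T\sum_{t=1}^Tq_t$ over all neighbors.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:L} and~\ref{as:G}, HomeAdam(W) satisfies
\begin{equation}\label{eq:main}
|\gen|\le G^2\,\eta T\,e^{BL\eta T}\Big(\frac{2B}{N}+q\Big),\qquad B=1+2G^2 .
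\end{equation}
Moreover, $q\le T/N$ always, and $q=0$ if $G^2<d\tau$. Hence Claim~\ref{cl:source}(a) holds, and Claim~\ref{cl:source}(b) holds if $G^2<d\tau$ or, more generally, if $q=O(1/N)$.
\end{theorem}

\begin{remark}
If the constant in Claim~\ref{cl:source} were allowed to depend on $T$, Theorem~\ref{th:main} would prove the whole claim. As the claim is intended, the theorem gives part (b) in every dimension $d>G^2$, even with the larger stepsize $1/T$. Note, however, that in those dimensions the adaptive branch is never taken.
\end{remark}

\begin{remark}
The term $q$ is what the proof in \cite[Appendix B]{HZC} omits. That proof bounds the one-step growth of $\|\theta_t-\theta_t'\|$ by a multiple of $\|m_t-m_t'\|+\|v_t-v_t'\|$, where primes denote the second run. This fails when the branches differ. Take $d=t=1$, $\tau=2$, $\varepsilon=0$ and $g_1=\sqrt2$, and let $g_1'$ increase to $\sqrt2$. Both momentum differences tend to $0$, but $|\theta_1-\theta_1'|\to\eta/\sqrt2$.
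\end{remark}

A discontinuous decision can often be made Lipschitz in expectation by shared randomness. This is a standard device (see, e.g., \cite{KY}), and here it removes $q$.

\begin{corollary}\label{co:random}
Modify HomeAdam(W) so that step $t$ uses a fresh threshold $\tau_t$, drawn uniformly from $[\tau,\tau+1]$. Under Assumptions~\ref{as:L} and~\ref{as:G},
\[
|\gen|\le\frac{2B'G^2\,\eta T\,e^{B'L\eta T}}{N},\qquad B'=1+4G^2 .
\]
In particular, both parts of Claim~\ref{cl:source} hold for the modified algorithm.
\end{corollary}

\subsection{Worst-Case Generalization Errors of HomeAdam(W)}

With a fixed threshold, the condition $G^2<d\tau$ cannot be dropped.

\begin{theorem}\label{th:lower}
Fix $d\ge3$, $\beta_1,\beta_2\in(0,1)$, $\varepsilon\ge0$, $\lambda\ge0$, $\tau\ge1$, $L>0$ and $G>\sqrt{d\tau}$. Let $\mathcal D$ be uniform on $\{-1,1\}$. There are constants $c,n_0>0$ and a nonnegative loss satisfying Assumptions~\ref{as:L}--\ref{as:V} with $\sigma=G$, all independent of $T$ and $N$, such that HomeAdam(W) with $\theta_0=0$ and $\eta=1/(\sqrt d\,T)$ has
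\[
\gen\ge c\,\frac{\sqrt{\min(T,N)}}{N}\qquad\text{whenever }\min(T,N)\ge n_0 .
\]
In particular, $\gen\ge c/\sqrt N$ for $T\ge N\ge n_0$, and Claim~\ref{cl:source}(b) is false.
\end{theorem}

\begin{remark}
The theorem bounds the generalization error itself, so no method other than stability can rescue the claim either. It is a worst-case statement and says nothing about typical losses. The adaptive steps in the example have $\min_j(\hat v_t)_j=\tau$, but the rule for ties is not the cause. For given $T$ there are finitely many trajectories, so lowering the threshold by a small enough amount, depending on $T$, removes all ties and changes no trajectory.
\end{remark}

\begin{theorem}\label{th:upper}
For every differentiable loss satisfying Assumption~\ref{as:G}, HomeAdam(W) has
\[
|\gen|\le6G^2\,\eta T\sqrt d\;\frac{\sqrt{\min(T,N)}}{N}.
\]
For $\eta=1/(\sqrt d\,T)$ this is $6G^2\sqrt{\min(T,N)}/N$, which matches Theorem~\ref{th:lower} in its dependence on $T$ and $N$.
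\end{theorem}

\section{Conclusion}

Because the bias-corrected momenta are averages, the stability analysis of HomeAdam(W) reduces to one scalar recursion. The recursion gives $O(1/N)$ for bounded $T$, for $G^2<d\tau$, and for a random threshold. For a fixed threshold, $d\ge3$ and $G^2>d\tau$, the worst-case rate at stepsize $1/(\sqrt d\,T)$ is $\sqrt{\min(T,N)}/N$ instead. We have not determined the exact rate when $G^2=d\tau$, or when $d\le2$ and $G^2>d\tau$, although Theorem~\ref{th:upper} applies there too. The convergence theorems and the experiments of \cite{HZC} are outside the scope of this paper.

\appendix

\section{Generalization Analysis of HomeAdam(W): The Short Proof}

The coupling and the form of the recursion come from \cite{HRS}. So does the observation that the replaced example is rarely sampled; it is developed in \cite[Theorem 4.14]{Lei}, and together with \eqref{eq:basic} it already suffices for bounded $T$. Splitting the update difference into a numerator part and a denominator part follows \cite{NPRP,HZC}. The simplification is to use \eqref{eq:avg} with a running maximum, which makes recursions for the momenta unnecessary.

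\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $S,S'$ differ in position $i$, and mark the run on $S'$ by primes. Put
\[
\Delta_t=\max_{0\le s\le t}\E\|\theta_s-\theta_s'\|,\qquad a_t=L\Delta_{t-1}+\frac{2G}{N}.
\]
Since $\|g_s-g_s'\|\le L\|\theta_{s-1}-\theta_{s-1}'\|+2G\one_{\{j_s=i\}}$, we have $\E\|g_s-g_s'\|\le a_t$ for all $s\le t$. Also $\|g_s^2-(g_s')^2\|\le2G\|g_s-g_s'\|$. Averaging with the weights \eqref{eq:avg} gives
\begin{equation}\label{eq:mv}
\E\|\hat m_t-\hat m_t'\|\le a_t,\qquad \E\|\hat v_t-\hat v_t'\|\le2Ga_t .
\end{equation}
If the runs take the same branch, then $\|R_t-R_t'\|_\infty\le\|\hat v_t-\hat v_t'\|$, because $v\mapsto1/(v+\varepsilon)$ is $1$-Lipschitz on $[1,\infty)$. Otherwise $\|R_t-R_t'\|_\infty\le1$. Using $\|R_t\|_\infty\le1$ and $\|\hat m_t'\|\le G$, we get
\[
\E\|R_t\hat m_t-R_t'\hat m_t'\|\le\E\|\hat m_t-\hat m_t'\|+G\,\E\|R_t-R_t'\|_\infty\le Ba_t+Gq_t .
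\]
As $0<\omega\le1$, the update \eqref{eq:alg} yields
\begin{equation}\label{eq:rec}
\Delta_t\le\Delta_{t-1}+\eta(Ba_t+Gq_t)=(1+\eta BL)\Delta_{t-1}+\eta G\Big(\frac{2B}{N}+q_t\Big).
\end{equation}
Since $\Delta_0=0$, it follows that $\Delta_T\le G\eta Te^{BL\eta T}(2B/N+q)$. The loss is $G$-Lipschitz, so Lemma~\ref{le:stab} gives \eqref{eq:main}.

The two runs coincide until index $i$ is drawn, so $q_t\le t/N$. If $G^2<d\tau$, then \eqref{eq:basic} gives $\min_j(\hat v_t)_j\le G^2/d<\tau$ in both runs, so $q_t=0$. Finally, $\eta T=O(1)$ in both regimes of Claim~\ref{cl:source}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:random}]
Give both runs the same thresholds. Then \eqref{eq:mv} and \eqref{eq:rec} hold as before. The branches differ at step $t$ only if $\tau_t$, which is independent of $(\hat v_t,\hat v_t')$, falls between $\min_j(\hat v_t)_j$ and $\min_j(\hat v_t')_j$. Hence $q_t\le\E\|\hat v_t-\hat v_t'\|\le2Ga_t$. So \eqref{eq:rec} holds with $B'$ in place of $B$ and $0$ in place of $q_t$, and we conclude as above.
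\end{proof}

\section{Lower Bound for HomeAdam(W)}

The example is a small perturbation of a linear loss. In the adaptive branch, one coordinate $x$ performs a random walk driven by the sampled labels, and a second coordinate $y$ acts as a clock. If $x$ is slightly positive at a prescribed time, a third coordinate forces the SGDM branch for the rest of the run, and the clock speeds up. The final value of $y$ therefore records a weighted majority vote of the sampled labels. We first bound the correlation of such a vote with the sample mean.

Throughout this appendix, $z_1,\dots,z_N$ are independent uniform signs, $\bar z=\frac1N\sum_iz_i$, and $\xi_s=z_{j_s}$. Given $S$, the $\xi_s$ are i.i.d.\ signs with mean $\bar z$.

We use three classical inequalities.
\begin{itemize}
\item Berry--Esseen \cite[Section XVI.5]{Feller}: if $X_s$ are independent and centered with total variance $V$, the distribution function of $V^{-1/2}\sum_sX_s$ is uniformly within $6V^{-3/2}\sum_s\E|X_s|^3$ of the standard normal one, $\Phi$.
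\item Paley--Zygmund: if $Z\ge0$ and $\E Z=1$, then $\Prob(Z\ge1/4)\ge9/(16\,\E Z^2)$.
\item Doob: a martingale $(M_t)$ satisfies $\|\max_{t\le T}|M_t|\|_{L^2}\le2\|M_T\|_{L^2}$.
\end{itemize}

\begin{lemma}\label{le:vote}
For each $a\in(0,1]$ there are $c_a,k_a>0$ with the following property. Let $k\ge k_a$, $u_1,\dots,u_k\in[a,1/a]$ and $|b|\le1/a$. Then the event $E=\{\sum_{s\le k}u_s\xi_s>b\}$ satisfies
\[
\E[\bar z\,\one_E]\ge c_a\frac{\sqrt{\min(k,N)}}{N}.
\]
\end{lemma}

\begin{proof}
Put $X=\sum_su_s\xi_s$. Let $\Prob_\mu$ be the law under which the $\xi_s$ are i.i.d.\ signs with mean $\mu$, and let $p(\mu)=\Prob_\mu(E)$. Differentiating the weights $\prod_s\frac{1+\mu\xi_s}{2}$ gives the Margulis--Russo formula
\[
p'(\mu)=\frac1{1-\mu^2}\sum_{s\le k}\Cov_\mu(\one_E,\xi_s),\qquad|\mu|<1 .
\]
Each covariance is nonnegative, since $\one_E$ is nondecreasing in $\xi_s$. So $p$ is nondecreasing and, with $X'$ an independent copy of $X$,
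\[
p'(\mu)\ge a\Cov_\mu(\one_E,X)=a\,\E_\mu\big[(X-X')\one_{\{X'\le b<X\}}\big]\ge a\sqrt k\;\Prob_\mu(X>b+\sqrt k)\,\Prob_\mu(X\le b).
\]
Let $k\ge2$ and $|\mu|\le k^{-1/2}$. Then $|\E_\mu X|\le\sqrt k/a$ and $\Var_\mu X\ge a^2k/2$, so $b$ and $b+\sqrt k$ lie within $5/a^2$ standard deviations of the mean. The Berry--Esseen error is $O(k^{-1/2})$, with a constant depending only on $a$. For $k\ge k_a$, both probabilities above are therefore at least $\Phi(-5/a^2)/2$.

Thus $p'(\mu)\ge c'\sqrt k$ for $|\mu|\le k^{-1/2}$, where $c'>0$ depends only on $a$. By monotonicity,
\[
\mu\,(p(\mu)-p(0))\ge c'|\mu|\min(\sqrt k\,|\mu|,1)\qquad\text{for all }\mu\in[-1,1].
\]
We have $\E[N\bar z^2]=1$ and $\E[(N\bar z^2)^2]\le3$, so $|\bar z|\ge1/(2\sqrt N)$ with probability at least $3/16$. Hence
\[
\E[\bar z\one_E]=\E\big[\bar z\,(p(\bar z)-p(0))\big]\ge\frac{3c'}{32\sqrt N}\min\Big(\frac{\sqrt k}{2\sqrt N},1\Big)\ge\frac{3c'}{64}\,\frac{\sqrt{\min(k,N)}}{N}.\qedhere
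\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Below, $C$ and $c_1$ are positive constants that do not depend on $T$, $N$ or the small parameter $\delta\in(0,1)$. The value of $C$ may change from line to line. On a first reading one may take $\lambda=0$, which gives $\omega=\kappa=1$ and $Y=h$.

\medskip\noindent\textbf{Step 1: the loss.}
Choose $A$ with $\sqrt\tau<A<G/\sqrt d$, and set
\begin{gather*}
r=\frac1{A^2+\varepsilon}<1,\qquad h=\frac{Ar}{\sqrt d},\qquad\kappa=e^{-\lambda},\qquad K=\frac2\kappa,\qquad y^\circ=\frac{\kappa h}2,\\
Y=h\int_0^1e^{-\lambda u/\sqrt d}\,du,\qquad\ell=\frac{\kappa A(1-r)}{8\sqrt d}.
\end{gather*}
Let $\chi:\R\to[0,1]$ be a $C^\infty$ function that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Define
\[
\psi(x,y)=\chi(y^\circ-y)\,\chi(x+Ky-Ky^\circ),\qquad\phi(y)=\chi\Big(\frac{y-Y-\ell}{\ell}\Big).
\]
Then $\psi>0$ on the wedge
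\[
W=\{(x,y):\ y<y^\circ,\ x+Ky>Ky^\circ\},
\]
and both $\psi$ and $\nabla\psi$ vanish outside $W$. For $\theta=(x,y,w_1,\dots,w_{d-2})$ let
\begin{equation}\label{eq:loss}
f_0(\theta;z)=-Azx-Ay-\sqrt\tau\sum_{j=1}^{d-2}w_j+\delta^2\psi(x,y)\arctan w_1-\delta z\,\phi(y).
\end{equation}
The linear part has gradient of norm at most $A\sqrt d<G$. The last two terms have gradient and Hessian of norm at most $C\delta$ everywhere. So for small $\delta$ we have $\|\nabla f_0\|\le G$ and $\|\nabla^2f_0\|\le L/2$.

To make the loss nonnegative, put $f=\Lambda\circ f_0$, where
\[
\Lambda(u)=\int_{-\infty}^u\chi\Big(1+\frac{s+G^2+1}{M}\Big)\,ds .
\]
Then $\Lambda\ge0$, $0\le\Lambda'\le1$ and $|\Lambda''|\le\sup|\chi'|/M$. For a large fixed $M$, the loss $f$ satisfies Assumptions~\ref{as:L}--\ref{as:V} with $\sigma=G$. Since $f_0(0;z)=0$ and $\Lambda'=1$ on $[-G^2-1,\infty)$, the difference $f-f_0$ is one constant, for both values of $z$, on a neighborhood of the ball $\|\theta\|\le G$. By \eqref{eq:basic} all iterates lie in this ball. We may therefore compute with $f_0$. Writing $x_t,y_t$ for the first two coordinates of $\theta_t$, we obtain
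\begin{equation}\label{eq:gap}
\gen=\delta\,\E[\bar z\,\phi(y_T)]+A\,\E[\bar z\,x_T].
\end{equation}

\medskip\noindent\textbf{Step 2: the unperturbed path.}
Let $\hat\xi_t=\sum_{s\le t}\alpha_{t,s}(\beta_1)\xi_s\in[-1,1]$, and note that $\eta Ar=h/T$. Define $x_0^*=y_0^*=0$ and
\[
x_t^*=\omega x_{t-1}^*+\frac hT\hat\xi_t,\qquad y_t^*=\omega y_{t-1}^*+\frac hT\qquad(1\le t\le T).
\]
The sequence $y_t^*$ is deterministic. As $T\to\infty$, we have $\omega^T\to e^{-\lambda/\sqrt d}$ and $y_T^*\to Y$. Take $T$ so large that $\omega>0$, $\omega^T\ge\kappa$ and $|y_T^*-Y|\le\ell$. Since $|x_t^*|\le y_t^*$,
\[
y_t^*-y_{t-1}^*=\omega^{t-1}\frac hT\in\Big[\frac{\kappa h}T,\frac hT\Big],\qquad|x_t^*-x_{t-1}^*|\le(1-\omega)y_{t-1}^*+\frac hT\le\frac{2h}T .
\]
Hence $y_t^*$ is increasing and $x_t^*+Ky_t^*$ is nondecreasing.

Let $k$ be the last index with $y_k^*<y^\circ$. It is deterministic, and $\kappa T/2-1\le k<T/2$. By the two monotonicity properties, the path $(x_t^*,y_t^*)$ meets $W$ if and only if $x_k^*+Ky_k^*>Ky^\circ$. This is the event
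\[
E=\Big\{\sum_{s\le k}u_s\xi_s>b\Big\},\qquad u_s=\sum_{t=s}^k\omega^{k-t}\alpha_{t,s}(\beta_1),\qquad b=\frac{KT}h(y^\circ-y_k^*)\in(0,K].
\]
From $\alpha_{s,s}(\beta_1)\ge1-\beta_1$ and $\alpha_{t,s}(\beta_1)\le\beta_1^{t-s}$ we get $\kappa(1-\beta_1)\le u_s\le1/(1-\beta_1)$. Lemma~\ref{le:vote} with $a=\kappa(1-\beta_1)/2$ gives, for large $T$,
\begin{equation}\label{eq:vote}
\E[\bar z\,\one_E]\ge c_1\frac{\sqrt n}N .
\end{equation}

\medskip\noindent\textbf{Step 3: the output records $E$.}
At any point with $(x,y)\notin W$ and $y\le Y+\ell$,
\[
\nabla f_0(\theta;z)=-(Az,A,\sqrt\tau,\dots,\sqrt\tau).
\]
As long as all gradients have this form, $\hat v_t=(A^2,A^2,\tau,\dots,\tau)$ and the step is adaptive. Recall that $y_t^*\le Y+\ell$ for all $t\le T$. By induction, all steps are adaptive and $(x_t,y_t)=(x_t^*,y_t^*)$, up to and including the first time $t_0$ at which this path is in $W$. Off $E$ there is no such time, so $y_T=y_T^*$ and $\phi(y_T)=0$.

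On $E$ we have $t_0\le k$. The derivative
\[
\partial_{w_1}f_0=-\sqrt\tau+\frac{\delta^2\psi(x,y)}{1+w_1^2}
\]
has square at most $\tau$ everywhere, and strictly less than $\tau$ at $\theta_{t_0}$. All weights in \eqref{eq:avg} are positive, so the $w_1$-coordinate of $\hat v_t$ is less than $\tau$ for every $t>t_0$. Thus every step after $t_0$ takes the SGDM branch.

In both cases, the first two coordinates of $R_t$ have a common value $r_t$. It equals $r$ on adaptive steps and $1$ on SGDM steps, so it is nondecreasing in $t$. Everywhere, $|\partial_xf_0+Az|\le C\delta^2$ and $|\partial_yf_0+A|\le C\delta$. Unrolling \eqref{eq:alg}, and using \eqref{eq:avg} and $\eta T\le1$, we find
\begin{equation}\label{eq:unroll}
\Big|x_T-\eta A\sum_{t=1}^T\omega^{T-t}r_t\hat\xi_t\Big|\le C\delta^2,\qquad\Big|y_T-\eta A\sum_{t=1}^T\omega^{T-t}r_t\Big|\le C\delta .
\end{equation}
On $E$, at least $T/2$ of the $r_t$ equal $1$. If $\delta$ is so small that $C\delta\le\ell$, then on $E$
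\[
y_T\ge y_T^*+\eta A(1-r)\frac{\kappa T}2-C\delta\ge(Y-\ell)+4\ell-\ell=Y+2\ell .
\]
We conclude that
\begin{equation}\label{eq:record}
\phi(y_T)=\one_E .
\end{equation}

\medskip\noindent\textbf{Step 4: the second term of \eqref{eq:gap} is smaller.}
Let $H_t=\sum_{s\le t}\hat\xi_s$. The coefficients $\omega^{T-t}r_t$ lie in $[0,1]$ and are nondecreasing in $t$. So summation by parts in \eqref{eq:unroll} gives
\[
|x_T|\le2\eta A\max_{t\le T}|H_t|+C\delta^2 .
\]
Put $\tilde\xi_0=0$ and $\tilde\xi_s=(1-\beta_1^s)\hat\xi_s$, so that $\tilde\xi_s=\beta_1\tilde\xi_{s-1}+(1-\beta_1)\xi_s$. Then
\[
|\hat\xi_s-\tilde\xi_s|\le\beta_1^s,\qquad\xi_s-\tilde\xi_s=\frac{\beta_1}{1-\beta_1}(\tilde\xi_s-\tilde\xi_{s-1}).
\]
Summing over $s$ gives $|H_t-\sum_{s\le t}\xi_s|\le2/(1-\beta_1)$. Given $S$, the sums $\sum_{s\le t}(\xi_s-\bar z)$ form a martingale, so Doob's inequality yields
\[
\Big\|\max_{t\le T}|H_t|\Big\|_{L^2}\le\frac2{1-\beta_1}+2\sqrt T+\frac T{\sqrt N}\le\frac{CT}{\sqrt n}.
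\]
Hence $\|x_T\|_{L^2}\le C(\delta^2+n^{-1/2})$.

Let $I=\{j_1,\dots,j_T\}$, so $|I|\le n$. Given the indices, $x_T$ is independent of $z_i$ for $i\notin I$. By Cauchy--Schwarz,
\begin{equation}\label{eq:small}
\big|\E[\bar z\,x_T]\big|=\frac1N\Big|\E\Big[x_T\sum_{i\in I}z_i\Big]\Big|\le C\frac{\sqrt n}N\big(\delta^2+n^{-1/2}\big).
\end{equation}

Combining \eqref{eq:gap}, \eqref{eq:vote}, \eqref{eq:record} and \eqref{eq:small}, we obtain
\[
\gen\ge\frac{\sqrt n}N\big(c_1\delta-C\delta^2-Cn^{-1/2}\big).
\]
Fix $\delta$ small enough for Steps 1 and 3 and for $C\delta\le c_1/4$. Then fix $n_0$ large enough for Step 2 and for $Cn_0^{-1/2}\le c_1\delta/4$. The theorem follows with $c=c_1\delta/2$.
\end{proof}

\section{Matching Upper Bound for HomeAdam(W)}

The proof is Dudley's chaining \cite{Dudley}, applied only to the examples that are sampled. We use two standard facts.
\begin{itemize}
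\item For $0<u\le1$, a ball of radius $D$ in $\R^d$ contains a $uD$-net with at most $(3/u)^d$ points.
\item Suppose each of $X_1,\dots,X_M$ is a sum of at most $n$ independent centered variables, each with range of length at most $2b$. Then $\E\max_m|X_m|\le b\sqrt{2n\log(2M)}$. This is Hoeffding's lemma combined with the sub-Gaussian maximal inequality \cite[Chapter 2]{BLM}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By \eqref{eq:basic}, $\theta_T$ lies in the ball $\mathcal B$ with center $o=\omega^T\theta_0$ and radius $D=\eta TG$. Condition on the indices, let $I=\{j_1,\dots,j_T\}$, and put
\[
Z(\theta)=\sum_{i\in I}\big(F(\theta)-f(\theta;z_i)\big).
\]
The examples outside $I$ are independent of $\theta_T$, and $\E Z(o)=0$. Therefore
\[
N\,\big|\E[F(\theta_T)-F_S(\theta_T)]\big|=\big|\E[Z(\theta_T)-Z(o)]\big|\le\E\sup_{\theta\in\mathcal B}|Z(\theta)-Z(o)| .
\]
Let $\mathcal N_0=\{o\}$. For $l\ge1$, let $\mathcal N_l\subset\mathcal B$ be a $2^{-l}D$-net with at most $2^{(l+2)d}$ points. Link each point of $\mathcal N_l$ to a point of $\mathcal N_{l-1}$ at distance at most $2^{1-l}D$. The increment of $Z$ along such a link is a sum of $|I|\le n$ independent centered variables, each with range of length at most $2\cdot2^{1-l}DG$.

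Every net point is joined to $o$ by a chain with at most one link per level. The net points are dense in $\mathcal B$, and $Z$ is continuous. Hence
\[
\E\sup_{\theta\in\mathcal B}|Z(\theta)-Z(o)|\le\sum_{l\ge1}2^{1-l}DG\sqrt{2nd(l+3)\log2}\le2\sqrt{10\log2}\;DG\sqrt{nd}\le6DG\sqrt{nd},
\]
where $\sum_{l\ge1}2^{-l}\sqrt{l+3}\le\sqrt5$ by Jensen's inequality. Dividing by $N$ and averaging over the indices completes the proof.
\end{proof}

\end{document}
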